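# From Counts to Cumulants: Exact Wasserstein Asymptotics for Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of Temporal Point Processes (TPPs) are trained and ranked with the Wasserstein distance $\mathrm W_1$ whose ground cost is the $L^1$ distance between counting paths. This is a valid metric, but validity does not say which differences between two processes it responds to, or how strongly. This paper settles that question on long windows $[0,T]$ for all stationary processes with short-range dependence. Three numbers govern the answer: the growth rates $\lambda,\sigma^2,\kappa$ of the first three cumulants of the event count. The distance has order $T^2$, $T^{3/2}$ or $T\sqrt{\log T}$ according to the first rate that differs, and it is $O(T)$ if none does. In the third regime we prove
$$\mathrm W_1\sim\frac{|\kappa-\kappa'|}{108^{1/4}\,\pi\,\sigma^2}\;T\sqrt{\log T}.$$
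The upper bound comes from a coupling in which each process equals a drifted Brownian motion plus a multiple of one universal quadratic functional, up to an error bounded in every $L^p$. An explicit Lipschitz critic gives the matching lower bound. As consequences, we obtain the exact constant for the Komlós–Major–Tusnády coupling problem in time-averaged $L^p$ norms, and we show that two such processes admit a stationary matching with finite mean displacement if and only if their three rates agree.

## 1 Introduction

A generative TPP model is judged by how close its law on whole event sequences is to the law of the data. A standard measure of closeness is the Wasserstein distance built on
$$d_{\mathcal N}(N,N')=\int_0^T|N_t-N'_t|\,dt .$$
Xiao et al. [2] introduced it as a training objective, and Wasserstein criteria are now common in evaluation [3]. Cariou-Kotlarek and Lampos [1] ask whether such sequence-level losses are meaningful. They establish the metric properties of $d_{\mathcal N}$ and recommend path-level distances over per-event scores, which can miss dependence between events.

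The quantitative form of their question remains. Two models may differ in rate, clustering, memory, or the shape of the interarrival law, and one would like to know what each difference costs. The distance is an infimum over all couplings of two path laws. Couplings are supplied by strong approximation theory, but its error bounds are at best logarithmic in $T$. This is larger than the distance itself as soon as a model reproduces the long-run mean and variance of the count.

This paper makes the following contributions:

1. We construct a second-order Gaussian coupling, with bounded remainder, for dependent counting processes (Theorem 6). It needs neither a Markov structure nor exponential moments.
2. We determine the growth of $\mathrm W_1$ and of its $L^p$ analogues, with the exact constant in every regime where the time-averaged cost is unbounded (Theorem 7).
3. We characterise the pairs of processes whose events can be matched in a stationary way at finite mean cost (Corollary 8).
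4. We apply the results to Poisson, renewal, and linear and nonlinear Hawkes processes. A self-exciting process can be at the smallest possible order of distance from a process with independent gaps (Section 5).

## 2 Related Work

Komlós, Major and Tusnády (KMT) [5] couple a random walk having exponential moments to Brownian motion with uniform error $O(\log T)$. The same rate holds for bounded functionals of geometrically ergodic Markov chains [7], and errors $o(T^{1/p})$ are known for functions of independent variables [6, 8]. Wasserstein bounds on path space appear in [9, 10, 11]. For a single sum, Rio [12] finds the asymptotic transport constant, which involves the third cumulant. For independent increments, the order $\sqrt{\log T}$ is what one expects from adding the errors of a dyadic coupling in mean square, and Davie [11] combines dyadic couplings with moment matching. To our knowledge, the exact constant on path space is new even for a Poisson process against Brownian motion. Erbar, Huesmann, Jalowy and Müller [13] define an extended transport metric between stationary point processes, and Corollary 8 decides when it is finite for short-range processes on the line. Matching two *independent* processes [14] and estimating $\mathrm W_1$ from samples [4] are different problems.

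Several ideas in our proofs are borrowed. Bounding transport along an Ornstein–Uhlenbeck flow is due to Otto and Villani [15], and was combined with Stein's method in [16, 17, 18]. Cumulant expansions of Stein's identity go back to Barbour [19]. Linearising transport to extract a logarithmic constant follows work on planar matching [21, 22], and stopped multiscale test functions originate in [20]. Our critic uses the hedging identity in the quadratic-variation clock of Bick and Willinger [23].

## 3 Preliminaries

**Counting paths.** Let $N$ be a simple stationary point process on $\mathbb R$. Write $N_t=N((0,t])$ for its counting path and $X_i=N((i-1,i])$ for its bin counts. We denote by $\mathsf g$ a standard normal variable and set $m_p=\|\mathsf g\|_p$, so that $m_1=\sqrt{2/\pi}$.

**Definition 1 (Time-Averaged Cost).** For $1\le p<\infty$, let
$$\mathcal D_p(T)=\inf\Big(\frac1T\int_0^T\mathbb E|N_t-N'_t|^p\,dt\Big)^{1/p},$$
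where the infimum is over all couplings of $N$ and $N'$. The distance of [1, 2] is $\mathrm W_1=T\,\mathcal D_1(T)$.

**Dependence.** We measure dependence through a representation by independent variables, as in [24].

**Definition 2 (Short Range).** A sequence is *short-range* if it can be realised as $X_i=g((\epsilon_{i+j})_{j\in\mathbb Z})$ with $(\epsilon_j)$ i.i.d., all moments of $X_0$ are finite, and
$$\big\|X_0-\mathbb E[X_0\mid\epsilon_{-m},\dots,\epsilon_m]\big\|_1=O(m^{-b})\quad\text{for every }b>0 .$$
By interpolation the same decay holds in every $L^p$. A point process is short-range if its bin counts are.

The *cumulant rates* are
$$\lambda=\mathbb EX_0,\qquad\sigma^2=\sum_j\operatorname{Cov}(X_0,X_j),\qquad\kappa=\sum_{j,l}\operatorname{cum}(X_0,X_j,X_l).$$
The series converge absolutely (Lemma S3). The rates are therefore the limits of the first three cumulants of $N_T$ divided by $T$.

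**Convention 3.** If $\sigma=0$, then $\kappa=0$ (Lemma S4), and we set $\kappa/\sigma^2:=0$.

**Transport along a flow.** We use the following result to turn velocity estimates into couplings.

**Theorem 4 (Superposition [25, Theorem 8.2.1]).** Let $(\rho_s)$ be a weakly continuous family of laws on $\mathbb R^n$, indexed by a compact interval. Suppose that $\partial_s\rho_s+\operatorname{div}(v_s\rho_s)=0$ weakly, for a Borel field with $\iint|v_s|^2\,d\rho_s\,ds<\infty$. Then there is a random absolutely continuous curve $U$ with $U_s\sim\rho_s$ for all $s$ and $\dot U_s=v_s(U_s)$ for almost every $s$.

## 4 Wasserstein Asymptotics on Long Windows

Our approach has two components. The first is a functional $H$ that gives a Gaussian path a prescribed skewness (Section 4.1). The second is a proof that $H$ accounts for all non-Gaussian behaviour up to a bounded error, and that no cheaper correction exists (Section 4.2).

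### 4.1 The Skewness Corrector $H$

Let $P_s$ be the transition kernel of the continuous-time walk on $\{1,2,\dots\}$ that jumps to each neighbour at rate $1$. Put $a_s(x,i)=P_s(x,i)-P_s(x+1,i)$.

**Definition 5 (Skewness Corrector).** For independent standard normal variables $Z=(Z_i)_{i\ge1}$ and an integer $x\ge1$, let $B_x=Z_1+\dots+Z_x$ and
$$H_x=\frac12\int_1^{x^2}\sum_{i\ge1}a_s(x,i)\big[(P_sZ)_i^2-P_{2s}(i,i)\big]\,ds.\tag{1}$$

Here $(P_sZ)_i$ is the local excess rate near $i$ at resolution $\sqrt s$, and the integrand is the diffusive flux of its centred square through $x$. Each dyadic range of $s$ contributes a fluctuation of order one, and distant ranges are almost uncorrelated. Lemma S2 shows that $H_x$ is asymptotically normal with variance $c_\star\log x$, where
$$c_\star=\frac1{12\sqrt3\,\pi}.$$

### 4.2 Theoretical Guarantees

**Theorem 6 (Second-Order Coupling, full proof in Appendix B).** Every integer-valued short-range sequence can be coupled with $Z$ so that, for all $p<\infty$,
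$$\sup_{x\ge1}\Big\|X_1+\dots+X_x-\lambda x-\sigma B_x-\frac{\kappa}{\sigma^2}H_x\Big\|_p<\infty.\tag{2}$$

This is a Cornish–Fisher expansion for an entire path. The corrector is the same for every process, so two processes can be driven by a common $Z$. The next theorem shows that the resulting coupling is asymptotically optimal for all $p$ at once whenever the cost diverges.

**Theorem 7 (Three-Cumulant Law, full proof in Appendix C).** Let $N,N'$ be short-range, with rates $(\lambda,\sigma^2,\kappa)$ and $(\lambda',\sigma'^2,\kappa')$. Let $1\le p<\infty$ and $T\to\infty$.

1. **Rate.** If $\lambda\ne\lambda'$, then $\mathcal D_p(T)\sim(p+1)^{-1/p}|\lambda-\lambda'|\,T$.
2. **Variance.** If $\lambda=\lambda'$ and $\sigma\ne\sigma'$, then $\mathcal D_p(T)\sim m_p(p/2+1)^{-1/p}|\sigma-\sigma'|\sqrt T$.
3. **Skewness.** If $\lambda=\lambda'$, $\sigma=\sigma'$ and $\kappa\ne\kappa'$, then
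$$\mathcal D_p(T)\sim m_p\,\frac{|\kappa-\kappa'|}{\sigma^2}\sqrt{c_\star\log T}.$$
4. **Agreement.** If all three rates agree, then $\mathcal D_p(T)$ is bounded. Its lower limit is positive unless $N$ and $N'$ have the same law.

The first two regimes are those predicted by the law of large numbers and the central limit theorem. The substance lies in the last two. The proof of part 3 uses only Eq. 2, so it also covers integer-valued random walks with all moments, and Brownian motion with $\kappa=0$. For example, over all couplings of a unit Poisson process with a standard Brownian motion,
$$\inf\frac1T\int_0^T\mathbb E(N_t-t-B_t)^2\,dt\sim\frac{\log T}{12\sqrt3\,\pi}.$$

### 4.3 Stationary Matchings

A *stationary matching* is a point process of pairs $(t,t')\in\mathbb R^2$ whose law is invariant under diagonal shifts and whose projections have the laws of $N$ and $N'$. Its cost of order $p$ is $\mathbb E\sum_{t\in(0,1]}|t-t'|^p$, the sum being over pairs.

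**Corollary 8 (Matching Dichotomy, full proof in Appendix D).** Let $N,N'$ be short-range with positive intensities. If their three rates agree, there is a stationary matching whose costs of all orders are finite. Otherwise, no stationary matching has finite cost of order $1$.

The negative statement also holds for fractional transport plans. For short-range processes of unit intensity and any $p\ge1$, the distance $\mathsf W_p$ of [13] is thus finite exactly when $(\sigma,\kappa)=(\sigma',\kappa')$.

## 5 Results for Standard Processes

**Proposition 9 (Examples, full proof in Appendix D).** The stationary versions of the following processes are short-range.

1. **Contractive intensity models.** The conditional intensity is a finite function $\Psi(\omega)$ of the set $\omega$ of ages of past events, and $|\Psi(\omega)-\Psi(\omega')|\le\sum_{u\in\omega\triangle\omega'}h(u)$. Here $\alpha=\int h<1$ and $\int u^bh(u)\,du<\infty$ for all $b>0$.
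2. **Renewal processes.** The gap law has all moments and a continuous positive density on $(0,\infty)$.

The first class contains Poisson processes and linear and nonlinear Hawkes processes with such kernels. The rates below follow from the cluster representation [28] and from renewal theory [29].

| Process | $\lambda$ | $\sigma^2$ | $\kappa$ |
|---|---|---|---|
| Poisson | $\lambda$ | $\lambda$ | $\lambda$ |
| Hawkes, baseline $\mu$, branching ratio $\alpha$ | $\mu/(1-\alpha)$ | $\mu/(1-\alpha)^3$ | $\mu(1+2\alpha)/(1-\alpha)^5$ |
| Renewal, gap cumulants $1,v,k_3$ | $1$ | $v$ | $3v^2-k_3$ |
| Gamma gaps, mean $1$, variance $v$ | $1$ | $v$ | $v^2$ |
| Lognormal gaps, mean $1$, variance $v$ | $1$ | $v$ | $-v^3$ |

**Normalisation.** The population version of the score $\mathrm W_1/T^2$ reported in [1] converges to $|\lambda-\lambda'|/2$. In the limit it compares mean rates only.

**Skewness is visible.** A unit Poisson process and a lognormal renewal process with $v=1$ have the same Brownian limit. Their distance is nevertheless asymptotic to $\frac{2}{108^{1/4}\pi}T\sqrt{\log T}$.

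**Self-excitation can be almost invisible.** A Hawkes process of unit rate has the same three rates as a renewal process whose gaps $\tau$ have mean $1$, variance $(1-\alpha)^{-2}$ and skewness $2$. These moments satisfy $\mathbb E\tau\,\mathbb E\tau^3>(\mathbb E\tau^2)^2$ exactly when $\alpha<2-\sqrt2$. They then lie in the interior of the moment set of laws on $(0,\infty)$. The densities of Proposition 9 attain every interior point, since their moments form a dense convex subset.

This range includes the benchmark value $\alpha=0.4$ of [1]. A model with independent gaps can therefore be within $O(T)$ of such Hawkes data. A Hawkes model with the correct rate and any error in $\alpha$ is at distance of order $T^{3/2}$.

## 6 Conclusion

On long windows, the counting-path Wasserstein distance compares short-range processes by rate, then by variance, then by skewness. All other structure together changes it by at most a bounded amount per unit time. The corrector $H$ gives the optimal way to change skewness, and the same three rates decide whether two processes can be matched at finite cost. An evaluation that aims at dependence between events should therefore supplement $\mathrm W_1$ with local diagnostics. Appendix E discusses limitations.

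# Appendix

The constant in $\lesssim$ may depend on the processes and on fixed exponents and orders of differentiation. It never depends on $n$, $s$, $T$ or a site. A bound containing the exponent $b$ is asserted for every $b>0$. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors.

## A The Heat Kernel and the Corrector

For $n\in\mathbb N\cup\{\infty\}$, let $(Az)_i=2z_i-z_{i-1}-z_{i+1}$ on $\{1,\dots,n\}$, with $z_0=z_1$ and $z_{n+1}=z_n$. Let $P_s=e^{-sA}$ and $(\Sigma z)_x=\sum_{i\le x}z_i$. Then $(\Sigma Az)_x=z_x-z_{x+1}$. Set $a_s=\Sigma AP_s$. For $n=\infty$ these are the kernels of Section 4.1.

**Lemma S1 (Kernel Bounds).** Let $\nabla^k$ be a $k$-fold difference in either or both arguments, with $k\le3$. For $1\le s\le4n$,
$$|\nabla^kP_s(i,j)|\lesssim s^{-(k+1)/2}\big(1+|i-j|/\sqrt s\big)^{-b}.$$
In particular, the rows and columns of $a_s$ have $\ell^1$ norm $\lesssim s^{-1/2}$. Moreover, $|P_se_i|\lesssim s^{-1/4}$ and $|P_s(e_i-e_j)|\lesssim|i-j|s^{-3/4}$.

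*Proof.* The kernel on $\mathbb Z$ is
$$q_s(y)=\frac1{2\pi}\int_{-\pi}^\pi e^{-4s\sin^2(\vartheta/2)}e^{\mathrm i\vartheta y}\,d\vartheta .$$
Each difference inserts a factor $e^{\pm\mathrm i\vartheta}-1$. For integer $b\ge0$, the $b$-th derivative of the resulting periodic symbol has $L^1$ norm $\lesssim s^{(b-k-1)/2}$. Integration by parts gives the bound for $q_s$.

By reflection, $P_s(i,j)$ is the sum of $q_s(i-j')$ over $j'\in\{j,1-j\}+2n\mathbb Z$, with only two terms if $n=\infty$. Every image is at distance at least $|i-j|$ from $i$, and $2n\ge\sqrt s$. Summing gives the claim. ∎

Take $n=\infty$ and fix $x$. For a bounded Borel set $I\subset[1,\infty)$, define $H_x^I$ by Eq. 1 with the integral taken over $I$. Then
$$H_x^I=\tfrac12\big(\langle Z,Q_IZ\rangle-\operatorname{tr}Q_I\big),\qquad Q_I=\int_IQ_s\,ds,\qquad Q_s=\sum_ia_s(x,i)\,P_se_i\otimes P_se_i .$$

**Lemma S2 (Fluctuations of the Corrector).** In trace norm,
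$$\|Q_sQ_t\|_{\rm tr}\lesssim(st)^{-1}\min(s/t,t/s)^{1/4}.\tag{S1}$$
Consequently, $\operatorname{Var}H_x^I\lesssim\int_Ids/s$. As $x\to\infty$, $H_x/\sqrt{c_\star\log x}$ converges to $\mathsf g$ in law and with all moments.

*Proof.* *Step 1: Almost orthogonality.* We have
$$Q_sQ_t=\sum_{i,j}a_s(x,i)a_t(x,j)P_{s+t}(i,j)\,P_se_i\otimes P_te_j .$$
By Lemma S1 its trace norm is $\lesssim(st)^{-3/4}(s+t)^{-1/2}$, which gives Eq. S1. For $r\ge2$, the $r$-th cumulant of $H_x^I$ is $\frac{(r-1)!}2\operatorname{tr}Q_I^r$. Integrating Eq. S1 gives the variance bound. The Cotlar–Stein lemma, applied to the dyadic pieces of $I$, gives $\|Q_I\|_{\rm op}\lesssim1$. Every cumulant of $H_x$ is therefore $O(\log x)$, and it remains to identify the variance.

*Step 2: The constant.* Let $\gamma_s(y)=(4\pi s)^{-1/2}e^{-y^2/4s}$ and $r=s+t$. Suppose that $s\to\infty$ and $s/x^2\to0$, with $t/s$ fixed. The Fourier formula shows that the rescaled kernel and its first difference converge to $\gamma_1$ and $\gamma_1'$. The reflected terms vanish in the limit. With Lemma S1 for domination,
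$$\operatorname{tr}Q_sQ_t=\sum_{i,j}a_s(x,i)a_t(x,j)P_r(i,j)^2\sim\iint\gamma_s'(y)\gamma_t'(y')\gamma_r(y-y')^2\,dy\,dy' .$$
Since $\gamma_r^2=(8\pi r)^{-1/2}\gamma_{r/2}$, the integral equals
$$-(8\pi r)^{-1/2}\gamma''_{3r/2}(0)=\frac1{3r\sqrt{8\pi r}\sqrt{6\pi r}}=\frac{c_\star}{r^2}.$$
Substituting $t=us$,
$$\operatorname{Var}H_x=\frac12\int_1^{x^2}\frac{ds}s\int_{1/s}^{x^2/s}s^2\operatorname{tr}(Q_sQ_{us})\,du .$$
By Eq. S1 the inner integral is bounded. As $s\to\infty$ and $s/x^2\to0$, it tends to $c_\star\int_0^\infty(1+u)^{-2}du=c_\star$. Hence $\operatorname{Var}H_x\sim c_\star\log x$. ∎

## B Proof of Theorem 6

We run a heat flow with conservative noise from the bin counts towards white noise, and compute its velocity to second order. The noise does not smooth the total count, so that direction is treated separately in Section B.3.

### B.1 Cumulants and Arithmetic

**Lemma S3 (Cumulant Decay).** Let $\xi$ be centred and short-range, and write $\mathrm c(j_0,\dots,j_r)=\operatorname{cum}(\xi_{j_0},\dots,\xi_{j_r})$. Then
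$$|\mathrm c(j_0,\dots,j_r)|\lesssim(1+\operatorname{diam}\{j_0,\dots,j_r\})^{-b}.$$
The same bound holds in $L^2$ for the conditional cumulant given any subfamily of the $\epsilon_j$. Moreover, $\|\langle y,\xi\rangle\|_p\lesssim|y|$.

*Proof.* The indices split into two groups separated by at least $\operatorname{diam}/r$. Replace each variable by its approximant from Definition 2, with radius one third of this gap. The groups become independent, also conditionally, so the cumulant vanishes. Hölder's inequality bounds the replacement error. For $r\ge2$, the $r$-th cumulant of $\langle y,\xi\rangle$ is then $\lesssim\sum_j|y_j|^r\le|y|^r$, which gives the moment bound. ∎

Resampling one $\epsilon_k$ changes only finitely many $X_j$, almost surely. Let $\Delta$ be the resulting change of $\sum_jX_j$. The *span* is the greatest common divisor of the values that $\Delta$ takes with positive probability.

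**Lemma S4 (Reduction).** If $\sigma=0$, then $\kappa=0$ and Eq. 2 holds. For $\sigma>0$, it suffices to prove Theorem 6 for sequences of span $1$.

*Proof.* *Case 1: $\sigma=0$.* We use Gordin's decomposition [26]. Let $\mathbb E_i$ denote conditioning on $(\epsilon_j)_{j\le i}$, and set
$$h_i=\sum_{j>i}(\mathbb E_iX_j-\lambda)-\sum_{j\le i}(X_j-\mathbb E_iX_j).$$
The series converge in every $L^p$. The variables $X_i-\lambda+h_i-h_{i-1}$ are stationary martingale differences, and their variance must be $\sigma^2=0$. The centred partial sums are thus bounded in every $L^p$.

*Case 2: $\sigma>0$.* If $\Delta=0$ almost surely, the Efron–Stein inequality bounds the variance of the partial sums, a contradiction. So the span is an integer $d\ge1$. Resampling $\epsilon_k$ changes $\sum_{j\ge1}X_j$ by a multiple of $d$, except with probability $O(|k|^{-b})$.

Take an independent copy $\epsilon'$. Let $\epsilon^{[m]}$ equal $\epsilon$ on $[-m,m]$ and $\epsilon'$ elsewhere. By Borel–Cantelli,
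$$J=\lim_{m\to\infty}\sum_{j\ge1}\big(X_j(\epsilon^{[m]})-X_j(\epsilon')\big)\bmod d$$
exists in $\{0,\dots,d-1\}$. Taking limits in probability shows that resampling any $\epsilon_k$ changes $J$ and $\sum_{j\ge1}X_j$ by the same amount modulo $d$. Fix a value of $\epsilon'$ for which this holds almost surely. Then $J$ is a function of $\epsilon$, and its shifts $J_i$ are short-range by Efron–Stein.

The residue of $X_i+J_i-J_{i-1}$ is unchanged by resampling any coordinate, so it is a constant $c$. Hence $\tilde X_i=(X_i+J_i-J_{i-1}-c)/d$ is integer-valued, short-range and of span $1$. The terms involving $J$ telescope in the cumulant series, so $\lambda=d\tilde\lambda+c$, $\sigma=d\tilde\sigma$ and $\kappa=d^3\tilde\kappa$. Equation 2 for $\tilde X$ now gives Eq. 2 for $X$. ∎

From now on $X$ has span $1$, $\xi_i=(X_i-\lambda)/\sigma$ and $\hat\kappa=\kappa/\sigma^3$.

### B.2 A Conservative Interpolation

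Fix $n<\infty$ and regard $\xi$ as a vector in $\mathbb R^n$. With an independent standard normal vector $Z'$, define for $1\le s\le n$
$$C_s=(I-P_{2s})^{1/2},\qquad\zeta_s=P_s\xi+C_sZ',\qquad v_s(\zeta_s)=\mathbb E[\dot\zeta_s\mid\zeta_s].$$
By the chain rule, the laws of $\zeta_s$ solve the continuity equation with field $v_s$.

Until Proposition S8 is proved, fix $s$ and a site $x$, and put
$$\eta=s^{-1/4},\qquad K=\lceil s^{1/20}\rceil,\qquad w_j=1+|j-x|/\sqrt s,\qquad V_i=(P_s\zeta_s)_i .$$
A quantity is *negligible* if it is $O(s^{-b})$ for every $b$. Lemmas S1 and S3 give
$$\|V_i\|_p\lesssim\eta,\qquad\|V_i-V_j\|_p\lesssim|i-j|\,\eta^3.\tag{S2}$$

Let $\mathbb R_0^n$ be the space of vectors with sum zero. On it $C_s$ is invertible, and we set $|y|_s=|C_s^{-1}P_sy|$. For every $i$,
$$|y|_s\lesssim\eta^3\sum_j|y_j|\,|j-i|.\tag{S3}$$
By the triangle inequality it suffices to check this for $y=e_j-e_{j+1}=A\mathbf 1_{[1,j]}$. The inequality $e^{-2t}/(1-e^{-2t})\le e^{-t}/(2t)$ gives $|y|_s^2\le(2s)^{-1}\langle\mathbf 1_{[1,j]},P_sy\rangle\lesssim s^{-3/2}$, as required.

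Let $F$ be smooth with bounded derivatives and $|F|\le1$. Set $G(z)=\mathbb EF(P_sz+C_sZ')$. Call a smooth function $\Gamma$ *tame* if
$$|\partial_{y_1}\cdots\partial_{y_r}\Gamma|\lesssim|y_1|_s\cdots|y_r|_s\quad\text{for all }r\ge0\text{ and }y_1,\dots,y_r\in\mathbb R_0^n .$$
Differentiating the Gaussian density shows that $G$ is tame, with constants independent of $F$.

Introduce the operators
$$M_i=(P_{2s}z)_i+\partial_{(I-P_{2s})e_i}=\partial_i+\sum_jP_{2s}(i,j)(z_j-\partial_j).$$
They satisfy $[\partial_j,M_i]=P_{2s}(i,j)$. The direction $(I-P_{2s})e_i$ lies in $\mathbb R_0^n$ and has $|\cdot|_s$ norm $\lesssim\eta$. For a tuple $\mathbf i$, we write $M_{\mathbf i},V_{\mathbf i},\partial_{\mathbf i},w_{\mathbf i}$ for the corresponding products. Gaussian integration by parts, with $C_s\dot C_s=AP_{2s}$, gives
$$\mathbb E[F(\zeta_s)V_{\mathbf i}]=\mathbb E[M_{\mathbf i}G(\xi)],\qquad\mathbb E[F(\zeta_s)\dot\zeta_s]=-AP_s\,\mathbb E[\xi G(\xi)-\nabla G(\xi)].\tag{S4}$$

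### B.3 Smoothing the Total Count

Let $\phi$ be an even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\phi_K=K^{-1}\phi(\cdot/K)$. Let $S(z)=n\lambda+\sigma\sum_jz_j$, so that $S(\xi)\in\mathbb Z$. Define
$$\bar\Gamma(z)=\sum_{k\in\mathbb Z}\phi_K(k-S(z))\;\Gamma\big(z+(k-S(z))e_x/\sigma\big).$$

This operation commutes with derivatives along $\mathbb R_0^n$. A derivative $\partial_j$ either falls on $\phi_K$, at cost $O(1/K)$, or differentiates $\Gamma$ along $e_j-e_x$, at cost $O(\eta w_j)$. Since $\eta\lesssim1/K$ and the entries of $P_{2s}$ and $P_{4s}$ are $O(\eta^2)$, the Leibniz rule gives, for a $k$-tuple $\mathbf j$,
$$|\partial_{\mathbf j}M_{\mathbf i}\bar G(z)|\lesssim K^{-k}w_{\mathbf j}\prod_{i\in\mathbf i}\big(\eta+|(P_{2s}z)_i|\big).\tag{S5}$$

**Lemma S5 (Lattice Smoothing).** If $\Gamma$ is tame and $\Pi$ is a product of a bounded number of coordinates, then $\mathbb E[\Pi(\xi)(\Gamma-\bar\Gamma)(\xi)]$ is negligible, uniformly in those coordinates.

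*Proof.* We may assume that $s$ is large.

*Step 1: Independent perturbations.* Choose a set $\mathcal B\subset[1,n]$ of $K^3$ sites within distance $O(K^4)$ of $x$, more than $4K$ from each other and from both ends. A star denotes evaluation after resampling $(\epsilon_\beta)_{\beta\in\mathcal B}$. Let $\mathcal G$ be generated by the new variables and by $(\epsilon_j)_{j\notin\mathcal B}$.

Let $\hat X_j$ be $\mathbb E[X_j\mid\epsilon_{j-K},\dots,\epsilon_{j+K}]$ rounded to the nearest integer. Define
$$Y^\beta=(\hat X-\hat X^*)\mathbf 1_{[\beta-K,\beta+K]},\qquad Y=\sum_\beta Y^\beta,\qquad t_\beta=\sum_jY_j^\beta,\qquad t=\sum_\beta t_\beta .$$
Definition 2, integrality and a union bound show that $X=X^*+Y$ outside an event of negligible probability. We may therefore replace $X$ by $X^*+Y$. Given $\mathcal G$, the $Y^\beta$ are independent.

Let $\chi_\beta(\vartheta)=\mathbb E[e^{\mathrm i\vartheta t_\beta}\mid\mathcal G]$. These variables are independent, and $\mathbb E|\chi_\beta(\vartheta)|^2=\mathbb E\cos(\vartheta t_\beta)$. As $K\to\infty$, $t_\beta$ converges in law to $\Delta$. Finitely many values of $\Delta$ have greatest common divisor $1$, so
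$$\mathbb E|\chi_\beta(\vartheta)|^2\le1-c\vartheta^2\quad\text{for }|\vartheta|\le\pi.\tag{S6}$$

*Step 2: Taylor expansion.* Write $\xi^*+Y/\sigma=\xi^*+te_x/\sigma+y$, where $y=\sigma^{-1}\sum_jY_j(e_j-e_x)$. By Eq. S3, every $L^p$ norm of $|y|_s$ is $\lesssim K^8\eta^3\lesssim s^{-1/3}$. Expand $\Gamma$ and $\bar\Gamma$ in $y$ to a large fixed order, and expand $\Pi$ in $Y$. Up to $O(s^{-b})$, the expectation becomes a sum of polynomially many terms
$$\mathbb E\Big[\Theta\,\Pi'(Y)\Big(\gamma(t)-\sum_k\phi_K(k)\gamma(t+k)\Big)\Big].$$
Here $\Pi'$ is a monomial of bounded degree, $\Theta$ has bounded moments, $\gamma$ is a bounded function on $\mathbb Z$, and $\Theta$ and $\gamma$ are $\mathcal G$-measurable.

*Step 3: Fourier estimate.* Set $\mu(u)=\mathbb E[\Pi'(Y)\mathbf 1_{t=u}\mid\mathcal G]$ and $\nu=\mu-\mu*\phi_K$. The term above is $\lesssim(\mathbb E\|\nu\|_{\ell^1}^2)^{1/2}$. By Poisson summation, $\hat\nu(\vartheta)=\hat\mu(\vartheta)(1-\hat\phi(K\vartheta))$ on $[-\pi,\pi]$. This vanishes for $|\vartheta|\le1/K$.

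The transform $\hat\mu$ contains the factor $\chi_\beta$ for each of the $K^3-O(1)$ blocks that do not occur in $\Pi'$. Equation S6, Cauchy–Schwarz and Parseval give $\mathbb E\|\nu\|_{\ell^2}^2\lesssim e^{-c'K}$. Finally,
$$\|\nu\|_{\ell^1}\le\sqrt{2U+1}\,\|\nu\|_{\ell^2}+U^{-1}\sum_u|u\,\nu(u)|,$$
and the last sum has $L^2$ norm $O(K^4)$. Taking $U=e^{c'K/2}$ completes the proof. ∎

Every derivative in Eq. S4 is along $\mathbb R_0^n$. By Lemma S5, we may replace $G$ by $\bar G$ with negligible error in the first identity, and in any coordinate or partial sum of the second.

### B.4 Integration by Parts

From here on, functions of $z$ inside an expectation are evaluated at $\xi$. For an integer $R\ge2$, let
$$L_j=\sum_{r=1}^R\frac1{r!}\sum_{\mathbf l\in\{1,\dots,n\}^r}\mathrm c(j,\mathbf l)\,\partial_{\mathbf l}\;-\;\partial_j .$$

**Lemma S6 (Cumulant Expansion).** For $\Gamma=\partial_{\mathbf j}M_{\mathbf i}\bar G$,
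$$\big|\mathbb E[(z_j-\partial_j)\Gamma]-\mathbb E[L_j\Gamma]\big|\lesssim w_{\mathbf j}\,w_j^{2R+1}K^{-R/2}.$$

*Proof.* Obtain $\xi^*$ by resampling all $\epsilon_l$ with $|l-j|\le\sqrt K$. Let $\mathcal G$ be generated by the new variables and the untouched ones. By Definition 2,
$$\Big\|\sum_lw_l|\xi_l-\xi_l^*|\Big\|_p\lesssim w_j\sqrt K .$$
Let $\tilde\Gamma$ be the Taylor polynomial of $\Gamma$ of degree $R$ at $\xi^*$. For a tuple $\mathbf l$ of length at most $R$, Eq. S5 gives
$$\|\partial_{\mathbf l}(\Gamma-\tilde\Gamma)(\xi)\|_2\lesssim w_{\mathbf j}w_{\mathbf l}w_j^{R+1}K^{-R/2}.\tag{S7}$$

Given $\mathcal G$, the polynomial $\tilde\Gamma$ is deterministic. The moment–cumulant relations give the exact identity
$$\mathbb E[\xi_j\tilde\Gamma\mid\mathcal G]=\sum_{r=0}^R\frac1{r!}\sum_{\mathbf l\in\{1,\dots,n\}^r}\mathrm c^{\mathcal G}(j,\mathbf l)\,\mathbb E[\partial_{\mathbf l}\tilde\Gamma\mid\mathcal G],$$
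where $\mathrm c^{\mathcal G}$ denotes conditional cumulants. We have
$$\|\mathrm c^{\mathcal G}(j,\mathbf l)-\mathrm c(j,\mathbf l)\|_2\lesssim\big(\sqrt K+\operatorname{diam}(j,\mathbf l)\big)^{-b}.$$
For diameter at least $\sqrt K/2$ this is Lemma S3. For smaller diameter, use the approximants of radius $\lfloor\sqrt K/2\rfloor$, which are independent of $\mathcal G$. Replace $\mathrm c^{\mathcal G}$ by $\mathrm c$, take expectations, and apply Eq. S7 and $\mathrm c(j)=0$. ∎

Put $\hat L_i=\sum_jP_{2s}(i,j)L_j$. Lemma S6 and the definition of $M_i$ give
$$\mathbb E[\partial_i\Gamma]=\mathbb E[M_i\Gamma]-\mathbb E[\hat L_i\Gamma]+O\big(w_{\mathbf j}w_i^{2R+1}K^{-R/2}\big).\tag{S8}$$

The first-order part of $\hat L_i$ is small. Indeed, $\sum_{j\in\mathbb Z}\mathrm c(j,l)=1$, so the coefficient of $\partial_l$ in any combination $\sum_jy_jL_j$ is
$$\sum_{j=1}^n(y_j-y_l)\,\mathrm c(j,l)-y_l\sum_{j\notin[1,n]}\mathrm c(j,l).\tag{S9}$$
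Suppose that $y$ is row $i$ of a $k$-fold difference of $P_s$ or $P_{2s}$, with $k\le2$. By Lemmas S1 and S3, the absolute values in Eq. S9, weighted by $w_l^b$, sum to $O(w_i^b\eta^{2k+2})$.

An operator has *type* $(k,m,\gamma)$ if it has the form $\mathcal O=\sum\alpha(\mathbf j,\mathbf i)\,\partial_{\mathbf j}M_{\mathbf i}$, over $k$-tuples $\mathbf j$ and $m$-tuples $\mathbf i$, with
$$\sum|\alpha(\mathbf j,\mathbf i)|\,(w_{\mathbf j}w_{\mathbf i})^b\lesssim\eta^\gamma .$$
Here $k,m,\gamma$ are nonnegative integers. The *order* of $\mathcal O$ is $k+m+\gamma$.

**Lemma S7 (Order Estimate).** If $\mathcal O$ has order $o$, then for every $p'>1$,
$$|\mathbb E[\mathcal O\bar G]|\lesssim\eta^{o}\,\|F(\zeta_s)\|_{p'}+s^{-b}.$$

*Proof.* Fix $b$ and take $R\ge40b$. Equation S5 and Lemma S3 give $|\mathbb E[\mathcal O\bar G]|\lesssim K^{-o}$, which proves the claim for $o\ge20b$. We proceed by downward induction on $o$ and, for fixed $o$, by upward induction on $k$.

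For $k=0$, Lemma S5 and Eq. S4 replace $\mathbb E[M_{\mathbf i}\bar G]$ by $\mathbb E[F(\zeta_s)V_{\mathbf i}]$. Hölder's inequality and Eq. S2 give the claim.

For $k\ge1$, apply Eq. S8 to the leftmost derivative, and commute the new factor $M$ past the remaining derivatives. This produces types $(k-1,m+1,\gamma)$ and $(k-2,m,\gamma+2)$, which have the same order and fewer derivatives. By Eq. S9, the term containing $\hat L$ produces type $(k,m,\gamma+2)$ and types $(k-1+r,m,\gamma)$ with $2\le r\le R$. These have higher order. The induction hypotheses cover all these terms, and the errors in Eq. S8 sum to $O(s^{-b})$. ∎

### B.5 The Velocity and the Coupling

**Proposition S8 (Velocity Expansion).** For $1\le s\le n$, every site $x$ and every $p<\infty$,
$$\Big\|(\Sigma v_s(\zeta_s))_x+\frac{\hat\kappa}2\sum_ia_s(x,i)\big[V_i^2-P_{2s}(i,i)\big]\Big\|_p\lesssim s^{-5/4},\qquad\|v_s(\zeta_s)_x\|_p\lesssim s^{-3/2}.$$

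*Proof.* *Step 1: Testing against $F$.* By Eq. S4 and Lemmas S5 and S6, with $R$ large,
$$-\mathbb E[F(\zeta_s)(\Sigma v_s(\zeta_s))_x]=\sum_ia_s(x,i)\,\mathbb E[L_i\bar G]+O(s^{-b}).$$
The first-order part of the operator on the right has type $(1,0,4)$ by Eq. S9. Its part of degree $r\ge3$ has type $(r,0,2)$. All these have order at least $5$. What remains is
$$\tfrac12\sum_{i,j,l}a_s(x,i)\,\mathrm c(i,j,l)\,\partial_j\partial_l .$$

Two applications of Eq. S8 replace $\partial_j\partial_l$ by $M_lM_j-P_{2s}(j,l)$, at the cost of operators of order at least $5$. By Lemma S5 and Eq. S4, the expectation of the new operator applied to $\bar G$ is $\mathbb E[F(\zeta_s)(V_jV_l-P_{2s}(j,l))]$, up to a negligible error.

Now replace $V_jV_l-P_{2s}(j,l)$ by $V_i^2-P_{2s}(i,i)$, and extend the sum over $j,l$ to $\mathbb Z^2$. By Eq. S2 and Lemmas S1 and S3, each change costs $O(\eta^6\|F(\zeta_s)\|_{p'})$. If $\varrho$ is the first random variable in the statement, Lemma S7 gives
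$$|\mathbb E[F(\zeta_s)\varrho]|\lesssim\eta^5\|F(\zeta_s)\|_{p'}+s^{-b}\|F\|_\infty .$$

For the second random variable, use the operator $\sum_i(AP_s)(x,i)L_i$. All its parts have order at least $6$, so the same inequality holds with $\eta^6$. Both inequalities extend to bounded Borel $F$ by approximation.

*Step 2: Passing to $L^p$.* Let $p>1$ have conjugate exponent $p'$. Let $\rho$ be either random variable, divided by $\eta^5$ or $\eta^6$ respectively. The formula for $\dot\zeta_s$ gives $\|\langle y,\dot\zeta_s\rangle\|_{2p}\lesssim|AP_sy|+|AP_sy|_s$. Jensen's inequality and Eq. S3 then give the crude bound $\|\rho\|_{2p}\lesssim s^{3/2}$.

Test with $F=\operatorname{sgn}(\rho)(|\rho|\wedge s^3)^{p-1}$ and take $b$ large. This yields
$$\big\||\rho|\wedge s^3\big\|_p^p\lesssim\big\||\rho|\wedge s^3\big\|_p^{p-1}+1,$$
so the truncated norm is bounded. The remaining part satisfies $\mathbb E[|\rho|^p;|\rho|>s^3]\le s^{-3p}\,\mathbb E|\rho|^{2p}\lesssim1$. ∎

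*Proof of Theorem 6.* *Step 1: Construction.* Theorem 4 provides a curve $(U_s)_{1\le s\le n}$ with $U_s\sim\zeta_s$ and $\dot U_s=v_s(U_s)$. Let $Z''$ be a further independent standard normal vector. By the gluing lemma, attach $\xi$ and $Z$ to the curve so that
$$(\xi,U_1)\sim(\xi,\zeta_1),\qquad(U_n,Z)\sim(\zeta_n,\;P_nZ''+C_nZ').$$
Then $Z$ is standard normal and $\|(U_n-Z)_i\|_p\lesssim n^{-1/4}$. Integrating the second bound of Proposition S8 gives
$$\|(U_s-Z)_i\|_p\lesssim s^{-1/2}\quad\text{for }1\le s\le\sqrt n.\tag{S10}$$

*Step 2: Displacement.* Let $x\le n^{1/4}$, and split $\xi-Z$ at $U_1$ and $U_{x^2}$.

The variable $(\Sigma(\xi-\zeta_1))_x$ equals $\int_0^1(a_s\xi)_x\,ds$ plus a centred normal variable of variance at most $2(\Sigma A\Sigma^\top)(x,x)\le2$. It is bounded in $L^p$, since the rows of $a_s$ have $\ell^1$ norm at most $2$. By Eq. S10, $(\Sigma(U_{x^2}-Z))_x$ is also bounded in $L^p$.

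For the middle part, Proposition S8 gives
$$(\Sigma(U_1-U_{x^2}))_x=\frac{\hat\kappa}2\int_1^{x^2}\sum_ia_s(x,i)\big[(P_sU_s)_i^2-P_{2s}(i,i)\big]ds+O_{L^p}(1).$$
Equations S2 and S10 give $\|(P_sU_s)_i^2-(P_sZ)_i^2\|_p\lesssim s^{-3/4}$. Replacing $U_s$ by $Z$ therefore costs $\lesssim\int_1^\infty s^{-5/4}ds$. After multiplication by $\sigma$, we obtain Eq. 2 for $x\le n^{1/4}$, uniformly in $n$, with the corrector $H_x^{(n)}$ built from the kernels on $\{1,\dots,n\}$.

*Step 3: Infinite horizon.* Extend each coupling to the full sequences. For fixed $x$, the reflection formula gives $H_x^{(n)}\to H_x$ in every $L^p$. The couplings have fixed marginals, so a subsequence converges weakly. Since $H_x$ is an $L^p$ limit of polynomials in finitely many coordinates of $Z$, the bounds pass to the limit for all $x$ and $p$. ∎

## C Proof of Theorem 7

### C.1 An Asymptotically Optimal Critic

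Let $T$ be a large integer, $\Lambda=\log T$ and $\varsigma=\sqrt{c_\star\Lambda}$. Fix $\delta>0$ and a smooth odd function $\beta$ that is bounded together with its derivatives. Constants in this section may depend on both. Put
$$\psi(t,h)=\mathbb E\,\beta\big(h+\sqrt{1+2\delta-t}\;\mathsf g\big)\quad(0\le t\le1+2\delta),\qquad\beta_\delta=\psi(1,\cdot).$$

**Proposition S9 (Critic).** There are $C^1$ functions $f=f_T:\mathbb R^T\to\mathbb R$ with the following properties.

(i) $\sup_{u,x}|\partial_xf(u)|\le\|\beta\|_\infty+o(1)$.

(ii) For fixed $C$ and $r<\infty$, uniformly over random vectors $u$ coupled to $Z$ with $\frac1T\sum_x\mathbb E|u_x-B_x|\le C\sqrt\Lambda$,
$$\frac1T\sum_{x=1}^T\mathbb E\big|\partial_xf(u)-\beta_\delta(H_x/\varsigma)\big|^r\to0 .$$

*Proof.* Call a quantity *tiny* if it is $O(\Lambda^{-b})$ for every $b$.

*Step 1: Construction.* Let $D=\Lambda^{1/4}+\Lambda^{1/8}$ and $\bar k=\lfloor2\Lambda/D\rfloor-1$. For $1\le k\le\bar k$, set
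$$I_k=\{s:\;0\le\log s-(2\Lambda-kD)\le\Lambda^{1/4}\}.$$
These blocks run from coarse to fine. The quantities $\max I_1/T^2$, $\max I_{k+1}/\min I_k$ and $1/\min I_{\bar k}$ are tiny. The part of $[1,T^2]$ outside the blocks has $ds/s$ measure $O(\Lambda^{7/8})$.

Use the kernels with $n=\infty$. Let $R=\Lambda^{1/16}$, and let $\chi$ be a smooth compactly supported function equal to $1$ on $[-1,1]$. Define
$$y_{s,i}(u)=\sum_{x=1}^Ta_s(x,i)u_x,\qquad\varphi_{s,i}(y)=\Big(\frac{y^3}6-\frac{P_{2s}(i,i)\,y}2\Big)\chi(s^{1/4}y/R).$$
Then $|\varphi^{(j)}_{s,i}|\lesssim(Rs^{-1/4})^{3-j}$ for $j\le2$. Set
$$d_k(x;u)=\frac1\varsigma\int_{I_k}\sum_{i=1}^Ta_s(x,i)\,\varphi'_{s,i}(y_{s,i}(u))\,ds,\qquad h_k=\sum_{l\le k}d_l,\qquad t_k=\sum_{l\le k}d_l^2 .$$

Let $\omega$ be smooth and nonincreasing, equal to $1$ on $[0,1+\delta/2]$ and to $0$ on $[1+\delta,\infty)$. Put $\theta_k=\omega(t_{k-1})\,\partial_h\psi(t_{k-1},h_{k-1})$, with $\theta_k=0$ where $\omega$ vanishes. Finally, define
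$$f(u)=\frac1\varsigma\sum_k\int_{I_k}\sum_{i=1}^T\theta_k(i;u)\,\varphi_{s,i}(y_{s,i}(u))\,ds,\qquad\Xi(x;u)=\sum_k\theta_k(x;u)\,d_k(x;u).$$

*Step 2: The gradient.* For every $u$, Lemma S1 gives
$$|d_l|\lesssim R^2\Lambda^{1/4}/\varsigma\lesssim\Lambda^{-1/8},\qquad|d_l(i;u)-d_l(x;u)|\lesssim\frac{R^2|i-x|}{(\min I_l)^{1/2}},$$
$$\sum_i|\partial_xd_l(i;u)|\lesssim R\int_{I_l}s^{-5/4}ds\lesssim\frac R{(\min I_l)^{1/4}}.\tag{S11}$$
Moreover, $\theta_k$ is bounded and has bounded partial derivatives as a function of $d_1,\dots,d_{k-1}$.

Differentiate $f$ in $u_x$. In the terms where the derivative falls on $\varphi$, replace $\theta_k(i;u)$ by $\theta_k(x;u)$. The result is $\Xi(x;u)$. Since $\sum_i|a_s(x,i)||i-x|\lesssim1$, the error is $\lesssim R^4\sum_{l<k}(\max I_k/\min I_l)^{1/2}$. By Eq. S11, the terms where the derivative falls on $\theta_k$ total $\lesssim R^4\sum_{l<k}(\max I_k/\min I_l)^{1/4}$. Hence $\partial_xf-\Xi(x;\cdot)$ is uniformly tiny.

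Equation S11 also gives
$$\sum_x|\Xi(x;u)-\Xi(x;u')|\le\text{tiny}\cdot\sum_x|u_x-u'_x|.\tag{S12}$$

*Step 3: The Lipschitz bound.* Let $k^*$ be the last index with $t_{k^*-1}\le1+\delta$. For large $T$ we have $t_{k^*}\le1+2\delta$. Write $\psi_k=\psi(t_k,h_k)$. Since $\partial_t\psi+\frac12\partial_h^2\psi=0$ and $t_k-t_{k-1}=d_k^2$, Taylor's formula gives
$$\psi_k-\psi_{k-1}=\partial_h\psi(t_{k-1},h_{k-1})\,d_k+O(|d_k|^3),\qquad k\le k^* .$$
The errors sum to $O(\Lambda^{-1/8})$. Thus, for every $u$ and $x$,
$$\Xi=\sum_{k\le k^*}\omega(t_{k-1})(\psi_k-\psi_{k-1})+O(\Lambda^{-1/8}).\tag{S13}$$
As $\beta$ is odd, $\psi_0=0$. Summation by parts expresses the sum as a convex combination of the $\psi_k$. This proves (i).

*Step 4: The Gaussian path.* By (i) and Eq. S12, it remains to show that $\Xi(x;B)-\beta_\delta(H_x/\varsigma)\to0$ in probability, uniformly for $T/\Lambda\le x\le T-T/\Lambda$.

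Summation by parts gives $(P_sZ)_i=\sum_{x'\ge1}a_s(x',i)B_{x'}$. For $|i-x|\le T/(2\Lambda)$, Lemma S1 therefore yields
$$\|y_{s,i}(B)-(P_sZ)_i\|_2\lesssim\Lambda^3(s/T^2)^{3/4}s^{-1/4}.$$
On the blocks this is a tiny multiple of $s^{-1/4}$. The other sites $i$ contribute a tiny multiple of $s^{-1/2}$ to $\sum_i|a_s(x,i)|$. The cutoff acts on $(P_sZ)_i$ with probability $O(e^{-cR^2})$. Consequently, $\|d_k(x;B)-H_x^{I_k}/\varsigma\|_2$ is tiny.

By Lemma S2, $\|H_x-\sum_kH_x^{I_k}\|_2^2\lesssim\Lambda^{7/8}$. Hence $h_{\bar k}-H_x/\varsigma\to0$ in $L^2$.

For $k\ne l$, the norm $\|Q_{I_k}Q_{I_l}\|_{\rm tr}$ is tiny by Eq. S1. It bounds the covariance of $H_x^{I_k}$ and $H_x^{I_l}$. The covariance of their squares is also tiny, being a linear combination of
$$(\operatorname{tr}Q_{I_k}Q_{I_l})^2,\qquad\operatorname{tr}Q_{I_k}^2Q_{I_l}^2,\qquad\operatorname{tr}(Q_{I_k}Q_{I_l})^2 .$$
In addition, $\mathbb E(H_x^{I_k})^4\lesssim\Lambda^{1/2}$. Therefore $\sum_k(H_x^{I_k})^2$ has mean $(1+o(1))\varsigma^2$ and variance $O(\Lambda^{5/4})=o(\varsigma^4)$. It follows that $t_{\bar k}\to1$ in probability.

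On the event $t_{\bar k}\le1+\delta/2$, the sum in Eq. S13 telescopes to $\psi(t_{\bar k},h_{\bar k})$. This proves (ii). ∎

### C.2 The Four Regimes

Since $T\mathcal D_p(T)^p$ is nondecreasing, we may take $T$ to be an integer. Replacing the time integral by the average over $x=1,\dots,T$ changes $\mathcal D_p$ by $O(1)$, because $|N_t-N_{\lceil t\rceil}|\le X_{\lceil t\rceil}$. Any coupling of bin counts extends to the point processes by gluing.

*Upper bounds.* Apply Theorem 6 to both processes with a common $Z$. Then
$$N_x-N'_x=(\lambda-\lambda')x+(\sigma-\sigma')B_x+\Big(\frac\kappa{\sigma^2}-\frac{\kappa'}{\sigma'^2}\Big)H_x+O_{L^p}(1).\tag{S14}$$
Together with Lemma S2, this gives all four upper bounds.

*Parts 1 and 2.* The lower bound in part 1 is Jensen's inequality. In part 2, Eq. 2 shows that every coupling satisfies
$$\|N_x-N'_x\|_p\ge\big|\|N_x-\lambda x\|_p-\|N'_x-\lambda x\|_p\big|=(m_p|\sigma-\sigma'|+o(1))\sqrt x .$$

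*Part 3.* Here $\sigma>0$. Put $u_x=(N_x-\lambda x)/\sigma$ and $u'_x=(N'_x-\lambda x)/\sigma$. Under any coupling,
$$\mathbb Ef(u)-\mathbb Ef(u')=\int_0^1\sum_x\mathbb E\big[(u_x-u'_x)\,\partial_xf(u'+\tau(u-u'))\big]\,d\tau.\tag{S15}$$
The left side depends only on the two laws. Evaluate the right side under the coupling of Eq. S14. Proposition S9(ii) and Lemma S2 give
$$\mathbb Ef(u)-\mathbb Ef(u')=T\varsigma\Big(\frac{\kappa-\kappa'}{\sigma^3}\,\mathbb E[\mathsf g\,\beta_\delta(\mathsf g)]+o(1)\Big).$$

Next take a coupling whose cost is within $1$ of the infimum, and glue $Z$ to $u$ as in Theorem 6. Its cost is $O(\sqrt\Lambda)$, so Proposition S9(ii) again applies along the segment from $u'$ to $u$. Hölder's inequality in Eq. S15 gives
$$|\mathbb Ef(u)-\mathbb Ef(u')|\le\frac T\sigma\big(\mathcal D_p(T)+O(1)\big)\big(\Omega+o(1)\big).$$
For $p>1$, we have $\Omega=\|\beta_\delta(\mathsf g)\|_{p/(p-1)}$. For $p=1$, Proposition S9(i) gives $\Omega=\|\beta\|_\infty$. Hence
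$$\liminf_{T\to\infty}\frac{\mathcal D_p(T)}\varsigma\ge\frac{|\kappa-\kappa'|}{\sigma^2}\cdot\frac{|\mathbb E[\mathsf g\,\beta_\delta(\mathsf g)]|}\Omega .$$
Let $\delta\downarrow0$, and then let $\beta$ approximate $\operatorname{sgn}(h)|h|^{p-1}$, keeping $|\beta|\le1$ when $p=1$. The last ratio tends to $m_p$.

*Part 4.* Fix $0<r_1<\dots<r_k$, and let $U$ be uniform on $[0,T-r_k]$ and independent of the processes. The vector $(N_{U+r_j}-N_U)_j$ has the law of $(N_{r_j})_j$, and likewise for $N'$. The Wasserstein distance between these two laws, with $\ell^1$ cost, is therefore at most $2kT\mathcal D_1(T)/(T-r_k)$. If $\liminf\mathcal D_p(T)=0$, all finite-dimensional distributions agree. ∎

## D Proofs of Corollary 8 and Proposition 9

*Proof of Corollary 8.* *Necessity.* Suppose that a stationary matching has finite cost of order $1$. Let $J_r$ be the number of pairs with $t\le r<t'$ minus the number with $t'\le r<t$. By stationarity and Fubini's theorem, the expected number of pairs straddling $r$ equals the cost. Since $N_r-N'_r=J_r-J_0$, the function $\mathcal D_1$ is bounded. Theorem 7 forces the three rates to agree. For a transport plan, replace numbers of pairs by masses.

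*Sufficiency.* Equation S14 gives a coupling with $\sup_{t\ge0}\|N_t-N'_t\|_p<\infty$ for all $p$. Pair the $k$-th positive event $t_k$ of $N$ with the $k$-th positive event $t'_k$ of $N'$.

Suppose that $t_k\in(i-1,i]$. If $t'_k>i+r$, then $N'((i,i+r])<N_i-N'_i$. If $t'_k\le i-1-r$, then $N'((i-1-r,i-1])<N'_{i-1}-N_{i-1}$. Both events have probability $O(r^{-b})$ uniformly in $i$, since $\lambda>0$ and $\|N'_r-\lambda r\|_p\lesssim\sqrt r$. Thus
$$\sup_i\;\mathbb E\sum_{t_k\in(i-1,i]}|t_k-t'_k|^p<\infty\quad\text{for all }p,$$
and the same holds with the processes exchanged.

Shift the pairs diagonally by $-U$, with $U$ independent and uniform on $[0,T]$. The resulting point processes are tight, and every subsequential limit as $T\to\infty$ is stationary. The moment bounds prevent partners from escaping to infinity, so the projections of the limit have the required laws. Fatou's lemma preserves the bounds. ∎

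*Proof of Proposition 9.* *Part 1.* As in [27], construct the process by Picard iteration, thinning a Poisson measure on $\mathbb R\times\mathbb R_+$. The mean discrepancy between successive iterates contracts by the factor $\alpha$. Let $\epsilon_i$ be the Poisson measure above $(i-1,i]$. The process is contained in the linear Hawkes process with baseline $\Psi(\varnothing)$ and kernel $h$. The bin counts of the latter have all moments, because its cluster sizes do.

Resample the noise before time $-m$, and let $e(t)$ be the mean absolute difference of the two intensities. Then $e\le2\lambda$, and $e(t)\le\int h(u)e(t-u)\,du$ for $t>-m$. Let $W_k$ be a sum of $k$ independent variables with density $h/\alpha$. Iteration gives
$$e(t)\le2\lambda\sum_{k\ge1}\alpha^k\,\mathbb P(W_k\ge t+m)=O(m^{-b})\quad\text{for }t\in(-1,0].$$
This implies the decay in Definition 2.

*Part 2.* The ages at integer times form a Markov chain. Fix $a_0$. From any age at most $a_0$, the law of the next age dominates a fixed multiple $c>0$ of the uniform law on $[1/4,1/2]$. We can therefore generate ages and bin counts by i.i.d. random maps $\epsilon_i$ that merge all ages in $[0,a_0]$ with probability $c$.

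In a window of length $m$, the number of integer times with age above $a_0$ is at most the sum of $(\tau+1)\mathbf 1_{\tau>a_0}$ over the gaps meeting the window. Take $a_0$ large. Moment bounds for i.i.d. sums show that this is below $m/4$, except with probability $O(m^{-b})$.

Start two independent stationary copies at time $-m$ and drive them by the same maps. Outside an event of probability $O(m^{-b})$, they lie together in $[0,a_0]$ at least $m/2$ times. They fail to merge before the last bin with probability at most $O(m^{-b})+(1-c)^{m/2-2}$. Hence $X_0$ is a function of the maps and satisfies Definition 2. ∎

## E Limitations

The results concern population distances as the window grows. Since $\sqrt{\log T}$ increases slowly, the bounded remainder may dominate at the short horizons of current benchmarks, and we do not estimate its size. We also do not identify the value of the cost when all three rates agree. The processes are unmarked and stationary, and Definition 2 excludes long memory and bin counts with only finitely many moments. Finally, the constant $c_\star$ belongs to time-averaged costs. We make no claim about the uniform norm, the energy distance or signature discrepancies.
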